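# Minimax Pointwise Estimation of the Spatio-Temporal Covariance Under Arbitrary Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately a nonstationary spatio-temporal covariance can be estimated depends on where and when the data are collected. We study estimation, at one point, of the variance or of the covariance at a fixed time lag. The mean and covariance are Hölder smooth, and the errors are strongly mixing with bounded moments of some order above two. The smoothness, moment and mixing bounds are taken as known, and the mixing bound may decay at any rate no faster than geometric. For every fixed set of sites, we show that a mean-corrected quadratic form is minimax up to a constant that does not depend on the design, and we give a variational formula for the order of the risk. Under polynomial mixing, apart from one borderline exponent, we obtain the exact rate for $m$ random sites in a regular region that are all redrawn every $L$ time points. For twice differentiable functions on a regular planar region, under the moment and mixing conditions of Yang and Qiu, their bound $(\log^2n/n)^{1/3}+(\log n)/m$ is replaced by $n^{-2/5}+m^{-1}$, which is optimal for permanent sites.

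**KEYWORDS:** covariance estimation, minimax risk, monitoring network, nonstationarity, strong mixing

## 1 | INTRODUCTION

Prediction and monitoring of a spatio-temporal process require an estimate of its covariance.[1] The data come from networks of many kinds. Some stations are permanent, some are moved, and some report only occasionally. This paper determines the best accuracy that a given network allows.

Yang and Qiu[2] estimated a nonstationary covariance by smoothing products of residuals. They considered $n$ times with about $m$ random planar sites each, twice differentiable mean and covariance functions, more than five moments, and exponential mixing. Their main result (Theorem 3) bounds the pointwise error by
$$O_p\big(h_1^2+h_2^2+\{\log^2n/(nh_1^2)\}^{1/2}+h_3^2+h_4^2+(nh_3)^{-1/2}\big),$$
where $h_1,\dots,h_4$ are bandwidths. Since they require $\log n=O(mh_2^2)$, this is at best of order $(\log^2n/n)^{1/3}+(\log n)/m$.

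More is known for particular sampling schemes. For independent curves, Li and Hsing[3] and Zhang and Wang[4] gave rates from sparse to dense sampling. Cai and Yuan[5] showed that common and independent designs have different minimax rates for the mean. Minimax covariance rates were obtained by Berger and Holzmann[6] for common designs and by Yan and Yao[7] for independent designs. Under dependence, upper bounds are available for scalar time series,[8] functional time series[9] and spatial functional data.[10]

In another line of work, convex duality shows that linear or additive estimators of linear functionals are nearly minimax; see Donoho,[11] Juditsky and Nemirovski,[12,13] and Polyanskiy and Wu.[14] Those optimality results concern Gaussian or other exponential families, or independent observations. They do not apply directly here, because the laws satisfying a mixing bound form neither such a family nor a convex set.

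We extend the duality principle to covariance estimation from strongly mixing data. The main step is to replace the mixing class by a convex family of Poisson shock models that is equally hard, up to a constant. To our knowledge, this gives the first minimax result for this problem that holds for every design. The estimators are described in Section 2 and their properties in Section 3. Section 4 works out two cases, and Section 5 gives some remarks. All proofs are in the supplement.

## 2 | THE MODEL AND THE ESTIMATORS

### 2.1 | The model and mean-corrected quadratic forms

At time $t_i=i/n$, we observe
$$y_{ij}=\lambda(t_i,s_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n,$$
where the sites lie in a compact set $\Omega\subset\mathbb R^d$. The errors are centred, and for distinct observations
$$E\varepsilon_{ij}^2=\sigma^2(t_i,s_{ij}),\qquad E\,\varepsilon_{ij}\varepsilon_{i+k,j'}=V_k(t_i;s_{ij},s_{i+k,j'}).\tag{1}$$
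Thus $V_k(t;s,s')$ is $V(t,t+k/n;s,s')$ in the notation of Yang and Qiu.

Fix $\beta>0$, $\delta>2$ and $M\ge1$. Let $\mathcal H$ be the Hölder ball on a Euclidean space of the appropriate dimension. Its members have derivatives of order less than $\beta$ bounded by $M$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

Let $\mathcal C$ be the set of $\Gamma=(\sigma^2,V_0,\dots,V_{n-1})$ with components in $\mathcal H$ such that the $V_k$ define a positive semidefinite kernel on $\{1,\dots,n\}\times\Omega$ and $\sigma^2(t_i,s)\ge V_0(t_i;s,s)$. This set is convex, contains $0$, and is compact under locally uniform convergence.

Let $\alpha(k)$ be nonincreasing, with $\alpha(0)=1$ and $\alpha(k+1)\ge c_\alpha\alpha(k)$ for some $c_\alpha>0$. The model class $\mathcal P$ is defined by three conditions.

* **(A1)** $\lambda\in\mathcal H$ and $\Gamma\in\mathcal C$.
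* **(A2)** $E|\varepsilon_{ij}|^\delta\le M$.
* **(A3)** $|P(A\cap A')-P(A)P(A')|\le\alpha(k)$ whenever $A$ depends on the errors up to time $i$ and $A'$ on those from time $i+k$ onwards.

For random sites, the centring, (1), (A2) and (A3) hold conditionally on all sites, and $\lambda,\Gamma$ are nonrandom.

Fix a lag $\ell\ge0$, and let $n\ge2\ell$, $t\in[0,1-\ell/n]$ and $s,s'\in\Omega$. The target $F=F(\Gamma)$ is either $V_\ell(t;s,s')$, in which case we set $\tau=2$, or $\sigma^2(t,s)$, in which case we set $\tau=1$, $\ell=0$ and $s'=s$.

For $i\in I=\{1-\ell,\dots,n\}$, let $x_i(y)$ stack the observations at those times in $\{i,i+\ell\}$ that lie in $\{1,\dots,n\}$. Let $\Sigma_i(\Gamma)$ be its covariance matrix under (1), which is linear in $\Gamma$. Given symmetric weight matrices $W=(W_i)$, put
$$\mathcal W(y)=\sum_{i\in I}x_i(y)^TW_i\,x_i(y).$$

This form estimates a second moment, so it must be corrected for the mean. Let $z=(t,s)$, $z'=(t+\ell/n,s')$ and
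$$[g,g']=\{g(z)g'(z')+g(z')g'(z)\}/2.$$
Choose $g_1,g_2\in\mathcal H$ so that every vector $(g(z),g(z'))$, $g\in\mathcal H$, is a combination of the vectors of $g_1,g_2$ with coefficients in $[-1,1]$. It suffices to maximize the absolute determinant, or the length if all the vectors are collinear. Let $\widehat\lambda$ minimize
$$\sum_{k=1}^2\Big|\tfrac14\{\mathcal W(y+g_k)-\mathcal W(y-g_k)\}-[g,g_k]\Big|$$
over $g\in\mathcal H$, where $g_k$ is evaluated at the design points. Only the two values $g(z),g(z')$ enter this minimization. The estimator is
$$\widehat F_W=\mathcal W(y)-\widehat\lambda(z)\widehat\lambda(z').\tag{2}$$

### 2.2 | Optimal weights for a given design

For $r=0,1,\dots$, let $k_r$ be the largest power of two such that $k_r\le2n$ and $\alpha(k_r-1)\ge2^{-r}$. Let $\mathcal B_r$ be the partition of $I$ by the intervals $[jk_r,(j+1)k_r)$, and let $B_r(i)$ be the block containing $i$. The partitions are nested.

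A *shock system* is a family $\nu$ of measures $\nu_{r,B}$, $B\in\mathcal B_r$, on configurations $(x_i)_{i\in B}$. We require that $\nu_{r,B}$ have mass at most $2^{-r}$ and that, for some $\Gamma\in\mathcal C$ and all $i$ and coordinates $j$,
$$\sum_r\int|x_{ij}|^\delta\,d\nu_{r,B_r(i)}\le M,\qquad \sum_r\int x_ix_i^T\,d\nu_{r,B_r(i)}\preceq\Sigma_i(\Gamma).\tag{3}$$
A shock of level $r$ is thus rare and lasts for up to $k_r$ time points. The shock systems form a convex set.

Let $\Psi(x)=x^2/2$ for $|x|\le1$ and $\Psi(x)=|x|-1/2$ otherwise. Define
$$\operatorname{Bias}(W)=\max_{\Gamma\in\mathcal C}\Big|F(\Gamma)-\sum_i\operatorname{tr}W_i\Sigma_i(\Gamma)\Big|,\qquad
\Phi(W,\nu)=\sum_{r,B}\int\Psi\Big(\sum_{i\in B}x_i^TW_ix_i\Big)d\nu_{r,B}.$$
Let $\rho$ be the infimum of the numbers $a>0$ for which some $W$ satisfies the convex constraint
$$\operatorname{Bias}(W)/a+\sup_\nu\Phi(W/a,\nu)\le1.\tag{4}$$
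Taking $W=0$ shows that $\rho\le M$.

### 2.3 | Explicit weights and selection of the bandwidth

For random networks, simpler weights suffice. Suppose that $m_i\ge m\ge2$. Suppose also that $\Omega$ is *regular*: for every $u\in\Omega$ and $h\le1$, the part of $\Omega$ within distance $h$ of $u$ contains a cube of side $h/M$.

Let $z_0=(t,s,s')$ if $\tau=2$ and $z_0=(t,s)$ if $\tau=1$. For $h\le1$, take a cube of side $h/(4M)$ in $(0,1-\ell/n]\times\Omega^\tau$ within distance $O(h)$ of $z_0$. Place in its interior a rescaled copy of a fixed set of nodes that is unisolvent for polynomials of degree less than $\beta$. Surround the nodes by cubes $D_1,\dots,D_J$ of side $c_0h$.

If $c_0$ is small, any probability measures $\mu_b$ on the $D_b$ have a rescaled moment matrix close to the invertible matrix of the nodes. Hence there are uniformly bounded coefficients $\gamma_b$ such that
$$\sum_b\gamma_b\int P\,d\mu_b=P(z_0)\quad\text{for all polynomials $P$ of degree less than }\beta.\tag{5}$$

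For $\tau=2$, let $T_b$ be the set of times $i$ with $(t_i,s_{ij},s_{i+\ell,j'})\in D_b$ for some $j\le m/2<j'\le m$. Keep the first such pair, and set $Y_{i,b}=y_{ij}y_{i+\ell,j'}$. For $\tau=1$, use $(t_i,s_{ij})\in D_b$ and $Y_{i,b}=y_{ij}^2$. With $\mu_b$ uniform on the retained points, put
$$\mathcal W(y)=\sum_b\frac{\gamma_b}{|T_b|}\sum_{i\in T_b}Y_{i,b}.\tag{6}$$

To select $h$, let $p=\delta/(\delta-2)$ and
$$K_a(k)=\max\{\alpha(k)^{1-4/\delta},\,a^{p(1-4/\delta)}\}\,\mathbf 1\{\alpha(k)\ge a^p\}.$$
Among dyadic $h\in[1/n,1]$, minimize
$$\mathcal R(h)=h^\beta+\max_b\Big\{|T_b|^{-2}\sum_{i,j\in T_b}K_{h^\beta}(|i-j|)\Big\}^{1/2},\tag{7}$$
with $\mathcal R(h)=\infty$ if some $T_b$ is empty. Use $W=0$ if the minimum exceeds one. Denote the resulting estimator (2) by $\widehat F$. As in Guerre's design-adaptive regression,[15] the bandwidth is determined by the realized sites, and their joint law need not be known.

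## 3 | STATISTICAL PROPERTIES

Positive constants $c,C$ depend only on $\beta,d,\delta,\ell,M,c_\alpha$ and, when it appears, $\theta$. They do not depend on $n$, the design or the target point.

**Theorem 1.** Let the numbers $m_i$ and the sites be arbitrary and nonrandom, and let $\mathcal P$ be defined by (A1)–(A3).

(i) If $(W,a)$ satisfies (4), then $\sup_{\mathcal P}E|\widehat F_W-F|\le Ca$.

(ii) Every estimator $\widetilde F$ satisfies $\sup_{\mathcal P}P(|\widetilde F-F|\ge c\rho)\ge1/3$, even if $\lambda=0$ is known.

Consequently,
$$\inf_{\widetilde F}\sup_{\mathcal P}E|\widetilde F-F|\;\asymp\;\inf_W\sup_{\mathcal P}E|\widehat F_W-F|\;\asymp\;\rho.$$

For explicit rates, take
$$\alpha(k)=\min\{1,M(1+k)^{-\theta}\},\qquad\theta>0,\qquad\theta(1-4/\delta)\ne1,\tag{8}$$
and define
$$q_0=\max(2,p),\qquad q=\max\{2,\,p(1+1/\theta)\},\qquad\kappa=\{1-\theta(1-4/\delta)_+\}_+.$$
Then $q=q_0+\kappa p/\theta$. The $O_p$ bounds below are uniform over $\mathcal P$, the target point and the designs allowed.

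**Theorem 2.** Assume (A1)–(A3) and (8), and let $\Omega$ be regular. At each time, let the $m_i\ge m\ge2$ sites be independent with a density $f$ satisfying $1/M\le f\le M$ on $\Omega$. Sites at different times may be arbitrarily dependent. Then, for both targets,
$$|\widehat F-F|=O_p\big(n^{-\beta/(q\beta+1)}+m^{-\beta/d}\big).$$

**Theorem 3.** In addition to the conditions of Theorem 2, let $m_i=m$ and $1\le L\le n$. Suppose that the sites are constant within consecutive periods of $L$ time points and independent between periods. Put $\rho_*=\max(\rho_1,\rho_2,\rho_3)$, where
$$\begin{aligned}
\rho_1&=n^{-\beta/(q\beta+1)},\\
\rho_2&=\min\big\{(nm^\tau)^{-\beta/(q\beta+\tau d+1)},\ (nm^\tau/L^\kappa)^{-\beta/(q_0\beta+\tau d+1)}\big\},\\
\rho_3&=\min\big\{m^{-\beta/d},\ (nm^\tau/L)^{-\beta/(\tau d+1)}\big\}.
\end{aligned}$$

(i) $|\widehat F-F|=O_p(\rho_*)$.

(ii) If $\tau=1$, or if $\tau=2$ and $|s-s'|\ge1/M$, then every estimator satisfies $\sup_{\mathcal P}P(|\widetilde F-F|\ge c\rho_*)\ge c$. When $\theta(1-4/\delta)>1$, this holds even for $\ell$-dependent errors.

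*Remark.* Permanent sites correspond to $L=n$, for which $\rho_3=m^{-\beta/d}$. So the rate in Theorem 2 cannot be improved under its assumptions.

## 4 | TWO WORKED CASES

Let $\beta=d=2$, and consider the covariance at two separated locations.

**Case 1: the setting of Yang and Qiu.** If $\delta>5$ and the mixing is exponential, then (8) holds as an upper bound with $\theta=6$ and $M$ large. Hence $q=q_0=2$ and $\kappa=0$. On a regular region, Theorem 2 gives $n^{-2/5}+m^{-1}$ under their sampling assumption, with no smoothness condition on $f$. If the sites are redrawn every $L$ time points, the minimax rate is
$$n^{-2/5}+(nm^2)^{-2/9}+\min\{m^{-1},(nm^2/L)^{-2/5}\}.$$
Redrawing once every $(nm^2)^{4/9}$ time points is therefore as good as redrawing at every time. Two sites suffice for consistency when $L=o(n)$.

**Case 2: heavy tails and slow mixing.** Let $\delta=3$, $\theta=1$ and $m$ be bounded. Then $q_0=3$, $q=6$ and $\kappa=1$, and there are four regimes.

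| Time between relocations | Minimax rate |
|---|---|
| $L\le n^{2/13}$ | $n^{-2/13}$ |
| $n^{2/13}\le L\le n^{6/17}$ | $(n/L)^{-2/11}$ |
| $n^{6/17}\le L\le n^{12/17}$ | $n^{-2/17}$ |
| $n^{12/17}\le L\le n$ | $(n/L)^{-2/5}$ |

In the first regime, two moving sites attain the same rate as an arbitrarily dense network.

## 5 | CONCLUDING REMARKS

Within the class $\mathcal P$, quadratic forms with a mean correction lose only a constant factor, whatever the design. Knowing the mean would also gain only a constant factor.

The results are pointwise, the lag is fixed, and the weights use the constants that define $\mathcal P$. The improved rates are proved for (2), and not for the original estimator of Yang and Qiu. The weights of Section 2.3 are explicit, but we do not claim an efficient algorithm for (4).

## SUPPLEMENT: PROOFS

### S.1 | Preliminary results

We use the following standard facts.

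**(F1)** For variables measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, we have $|\operatorname{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$, and $|\operatorname{Cov}(U,U')|\le8\alpha^{1-2/v}\|U\|_v\|U'\|_v$ for $v>2$.[16] In particular, $E|E(U\mid\mathcal G)-EU|\le4\alpha\|U\|_\infty$, where $\mathcal G$ is the other $\sigma$-field.

**(F2)** By Rosenthal's inequality,[16] a compound Poisson variable with symmetric intensity $\mu$ has $\delta$th absolute moment at most $C\{\int|x|^\delta d\mu+(\int x^2d\mu)^{\delta/2}\}$.

**(F3)** Minimum and supremum can be interchanged for a function that is continuous and convex in its first argument on a compact convex set, and concave in its second on a convex set.[17]

**(F4)** If the targets of two models differ by $2a$, every estimator errs by at least $a$ under one of them with probability at least $\max\{(1-\mathrm{TV})/2,\ e^{-\mathrm{KL}}/4\}$. Here TV is the total variation distance and KL the Kullback–Leibler divergence.[18]

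**(F5)** Suppose an array agrees, outside an event of probability $\pi$, with an array whose past and future are independent. Then the corresponding mixing coefficient is at most $3\pi$, by the triangle inequality.

The sequence $x_i(y)$ has mixing coefficients at most $\alpha((k-\ell)_+)\le C\alpha(k)$. Also, for $0\le k<2n$, the definition of $k_r$ gives
$$k<k_r\ \Longrightarrow\ \alpha(k)\ge2^{-r}\ \Longrightarrow\ k<2k_r.\tag{9}$$

For fixed sites, let $e(W)$ be the supremum of $E|\mathcal W(y)-F(\Gamma)|$ over $\Gamma\in\mathcal C$ and arrays $y$ that themselves satisfy (1), (A2) and (A3). These arrays need not be centred.

**Lemma 1.** $\sup_{\mathcal P}E|\widehat F_W-F|\le Ce(W)$.

*Proof.* Let $g\in\mathcal H$ and $\mu=\lambda+g$. The second moments of $y+g$ are obtained by adding $\mu^2$ to $\sigma^2$ and $\mu(t,s)\mu(t+k/n,s')$ to $V_k$. The resulting parameter lies in $C\cdot\mathcal C$. After rescaling by a constant, the definition of $e(W)$ gives
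$$E\big|\mathcal W(y+g)-F-[\lambda+g,\lambda+g]\big|\le Ce(W).\tag{10}$$
Hence $d_k=\frac14\{\mathcal W(y+g_k)-\mathcal W(y-g_k)\}-[\lambda,g_k]$ satisfies $E|d_k|\le Ce(W)$. By the choice of $g_1,g_2$ and the minimizing property of $\widehat\lambda$,
$$\big|[\lambda,\lambda]-[\widehat\lambda,\widehat\lambda]\big|=\big|[\lambda-\widehat\lambda,\lambda+\widehat\lambda]\big|\le2\sum_k\big|[\lambda-\widehat\lambda,g_k]\big|\le4\sum_k|d_k|.$$
Combine this with (10) for $g=0$. ∎

The next lemma links mixing sequences to shock systems. It combines Rio's quantile form of the covariance inequality,[19] conditioning on the distant past as in McLeish,[20] and truncated second moments as used by Klass[21] for independent sums. Both the truncation level and the conditioning lag are chosen locally by a stopping rule.

**Lemma 2.** Let $Y_i\ge0$, $i\in I$, be integrable, with mixing coefficients at most $C\alpha(k)$. Put
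$$Q_{i,r}=\inf\{x\ge0:P(Y_i>x)\le2^{-r}\},\qquad S_{r,B}=\sum_{i\in B}Q_{i,r}.$$
If $\sum_{r,B}2^{-r}\Psi(S_{r,B})\le2$, then $E|\sum_i(Y_i-EY_i)|\le C$.

*Proof. Step 1: stopping levels.* The sequence $S_{r,B_r(i)}$ starts at zero and is nondecreasing in $r$. Let $R(i)\le\infty$ be the supremum of the levels at which it is at most one. Put $\bar Q_i=Q_{i,R(i)}$, taking a limit if $R(i)=\infty$. Since $\min(S,S^2)\le2\Psi(S)$,
$$\sum_{r,B:\,S_{r,B}\le1}2^{-r}S_{r,B}^2\le4,\qquad\sum_i\sum_{r>R(i)}2^{-r}Q_{i,r}\le4,\qquad\sum_i2^{-R(i)}\bar Q_i\le4.\tag{11}$$
The third inequality follows from the second.

If a block of level $v$ contains an $i$ with $R(i)\ge v$, then nesting shows that $R$ is constant on that block and that the sum of the $\bar Q$'s over it is at most one. Hence, for all $j$ and $v$,
$$\sum_{i:\ |i-j|<2k_v,\ R(i)\ge v}\bar Q_i\le5.\tag{12}$$

*Step 2: truncation and conditioning.* The layer $Y_{i,r}=Y_i\wedge Q_{i,r}-Y_i\wedge Q_{i,r-1}$ is bounded by $d_{i,r}=Q_{i,r}-Q_{i,r-1}$, and it is nonzero with probability at most $2^{1-r}$. Put
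$$\bar Y_i=Y_i\wedge\bar Q_i=\sum_{1\le r\le R(i)}Y_{i,r}.$$
By (11), $\sum_iE(Y_i-\bar Y_i)\le8$.

Let $\mathcal G_i=\sigma(Y_j:j\le i-2k_{R(i)})$, taken to be trivial if $R(i)=\infty$. By (F1), (9) and (11),
$$\sum_iE|E(\bar Y_i\mid\mathcal G_i)-E\bar Y_i|\le C\sum_i2^{-R(i)}\bar Q_i\le C.$$
It remains to bound the second moment of $\sum_iZ_i$, where $Z_i=\bar Y_i-E(\bar Y_i\mid\mathcal G_i)$.

*Step 3: covariances.* Let $j\le i$. Since one of $\mathcal G_i,\mathcal G_j$ contains the other,
$$EZ_iZ_j=E\big[\bar Y_i\{\bar Y_j-E(\bar Y_j\mid\mathcal G_i\vee\mathcal G_j)\}\big].\tag{13}$$
This vanishes if $R(i)<\infty$ and $i-j\ge2k_{R(i)}$. Otherwise the factor in braces is centred and depends only on the $Y$'s up to index $j$.

Expand both factors into layers. By (F1) and the bounds in Step 2, layers $v$ and $v'$ contribute at most
$$C\,d_{i,v}d_{j,v'}\min\{2^{-v},2^{-v'},\alpha(i-j)\}.$$
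This minimum is at most the sum of $2^{-r}$ over those $r\ge\max(v,v')$ with $2^{-r}\le\alpha(i-j)$. Summing over the layers and using (9), we get
$$E\Big(\sum_iZ_i\Big)^2\le C\sum_r2^{-r}\sum_{j\le i}Q_{i,r\wedge R(i)}\,Q_{j,r\wedge R(j)}\,\mathbf 1\{i-j<2k_{r\wedge R(i)}\}.$$
We split the sum into three parts.

* Suppose $r\le R(i)\wedge R(j)$. Then $i$ and $j$ lie in blocks of level $r$ that have $S_{r,B}\le1$ and are at most two blocks apart. The inequality $2SS'\le S^2+S'^2$ and (11) bound this part by a constant.
* Suppose $R(i)<r$ and $R(i)\le R(j)$. Sum over $j$ by (12) with $v=R(i)$, and then over $r$. The result is at most $5\sum_i2^{-R(i)}\bar Q_i$.
* Suppose $R(j)<r\wedge R(i)$. For fixed $j$ and $r$, the level $r\wedge R(i)$ takes at most $r-R(j)$ values. Applying (12) to each value bounds this part by
$$5\sum_j\bar Q_j\sum_{r>R(j)}2^{-r}\{r-R(j)\}=10\sum_j2^{-R(j)}\bar Q_j.$$

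The last two bounds are also at most constants, by (11). ∎

### S.2 | Proof of Theorem 1

**Part (i).** Take an array $y$ as in the definition of $e(W)$. Put $x_i=x_i(y)$ and $Y_i=(x_i^TW_ix_i/a)_+$. On an enlarged probability space, write $Y_i$ as its nonincreasing quantile function evaluated at a uniform variable $U_i$. Define
$$\nu_{r,B}=2^{-r-1}\bigotimes_{i\in B}\operatorname{Law}\big(x_i\mathbf 1\{Y_i>0\}\ \big|\ 2^{-r-1}<U_i\le2^{-r}\big).$$
The $i$th marginals sum over $r$ to the law of $x_i\mathbf 1\{Y_i>0\}$, so (3) holds.

Under $\nu_{r,B}$, we have $\sum_{i\in B}x_i^TW_ix_i/a\ge S_{r,B}$. Thus (4) gives $\sum_{r,B}2^{-r}\Psi(S_{r,B})\le2$, and Lemma 2 applies. Since $\Psi$ is even, the same argument applies to the negative parts. Hence $E|\mathcal W(y)-E\mathcal W(y)|\le Ca$. The bias is at most $a$, so $e(W)\le Ca$. Now apply Lemma 1.

**Part (ii).** We may assume $\rho>0$. Put $a=\rho/2$, so that (4) fails for every $W$.

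*Step 1: a least favourable shock system.* Let $\nu^0$ have level zero only, with independent centred Gaussian coordinates of small variance. It is a shock system, because $\mathcal C$ contains white noise. We have $\Psi(x)\ge|x|-1/2$, and a nonzero quadratic form is not almost everywhere zero. Hence $\Phi(W/a,\nu^0)\to\infty$ as $\|W\|\to\infty$.

Take a closed ball outside which $\Phi(W/a,\nu^0)\ge1$. By (F3), some shock system $\nu$ satisfies $\operatorname{Bias}(W)/a+\Phi(W/a,\nu)\ge1/2$ on that ball. With $\bar\nu=\nu+\nu^0$, it follows that
$$\operatorname{Bias}(W)/a+\Phi(W/a,\bar\nu)\ge1/2\quad\text{for all }W.\tag{14}$$
The measures $\bar\nu_{r,B}$ have mass at most $2^{1-r}$. They satisfy (3) with $2M$ in place of $M$ and with some $\Gamma_0\in2\mathcal C$.

*Step 2: a perturbation.* The left side of (14) is convex and coercive, so it has a minimizer $W^*$. Its second term is differentiable, by dominated convergence and (3). Moreover,
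$$\operatorname{Bias}(W)=\max_{\Gamma\in\operatorname{conv}(\mathcal C\cup-\mathcal C)}\Big\{F(\Gamma)-\sum_i\operatorname{tr}W_i\Sigma_i(\Gamma)\Big\},$$
so its subgradients are the arrays $(-\Sigma_i(\Gamma))_i$ at the maximizing $\Gamma$.

Put $H_B=\sum_{i\in B}x_i^TW_i^*x_i/a$ and $G_B=\Psi'(H_B)\in[-1,1]$. The first-order condition provides a maximizer $\Gamma^*$ at $W^*$ such that
$$\Sigma_i(\Gamma^*)=\sum_r\int G_{B_r(i)}\,x_ix_i^T\,d\bar\nu_{r,B_r(i)}\quad\text{for all }i.\tag{15}$$
Let $\chi=\sum_{r,B}\int G_B^2\,d\bar\nu_{r,B}$. Since $G_BH_B=\Psi(H_B)+G_B^2/2$, (14) and (15) give
$$\frac{F(\Gamma^*)}a=\frac{\operatorname{Bias}(W^*)}a+\sum_{r,B}\int G_BH_B\,d\bar\nu_{r,B}\ge\frac{1+\chi}2.$$
Put $\eta=1/(1+\chi)$. As $\mathcal C$ is convex and contains $0$, we can write $\eta\Gamma^*=\Gamma_+-\Gamma_-$ with $\Gamma_\pm\in\mathcal C$. Then
$$F(\Gamma_+)-F(\Gamma_-)\ge a/2,\qquad\eta^2\chi\le1/4.\tag{16}$$

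*Step 3: two models.* Fix a small constant $c_1\le1/8$. For each choice of sign, construct vectors $X_i$ from the following independent ingredients.

* For every $(r,B)$, draw a Poisson process with intensity $c_1(1\pm\eta G_B)\bar\nu_{r,B}$. Each point $(x_i)_{i\in B}$ adds $x_i$ to $X_i$, multiplied by a fair random sign drawn independently for each $i$.
* For every $i$, add to $X_i$ a Poisson$(c_1)$ number of independent centred Gaussian vectors with covariance
$$\Sigma_i(\Gamma_0+\Gamma_++\Gamma_-)-\sum_r\int x_ix_i^T\,d\bar\nu_{r,B_r(i)}\succeq0.$$

The $X_i$ are centred and mutually uncorrelated. By (15), their covariance matrices are $\Sigma_i(c_1\Gamma_0+2c_1\Gamma_\pm)$.

If $\ell=0$, take $X_i$ as the errors at time $i$. If $\ell\ge1$, each observation corresponds to one coordinate of $X_i$ and one of $X_{i-\ell}$, and we take their sum as its error. In that case, the addition changes a parameter $(\sigma^2,V_0,\dots)$ by doubling $\sigma^2$ and $V_0$, retaining $V_\ell$, and setting the other lags to zero. The new kernel is a sum of principal subkernels of the old one, and so is positive semidefinite.

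In both cases, the final parameter lies in $8c_1\mathcal C\subset\mathcal C$. By (16), the two targets differ by at least $c_1a$.

By (F2) and (3), the errors have $\delta$th moments at most $Cc_1$. So (A2) holds when $c_1$ is small.

For (A3), consider the points that affect both a time at most $i$ and a time at least $i+k$. At each level they come from at most $\ell+1$ blocks, and only levels with $k_r>(k-\ell)_+$ contribute. The Gaussian vectors contribute only when $k\le\ell$, and then through at most $\ell$ indices. By (9), the total intensity of all these points is at most
$$Cc_1\alpha((k-\ell)_+)\le Cc_1\alpha(k).$$
Deleting them makes the past and future independent. So (F5) gives (A3) when $c_1$ is small.

*Step 4: testing.* We have $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$. Hence the Hellinger affinity of the two collections of Poisson processes is
$$\exp\Big\{-\frac{c_1}2\sum_{r,B}\int\big(\sqrt{1+\eta G_B}-\sqrt{1-\eta G_B}\big)^2d\bar\nu_{r,B}\Big\}\ge e^{-c_1/4}.$$
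All other ingredients have the same law in the two models. Thus $\mathrm{TV}\le(1-e^{-c_1/2})^{1/2}\le1/4$, and (F4) completes the proof. ∎

### S.3 | Proof of Theorem 2

**Lemma 3.** For any fixed sites, the weights of Section 2.3 satisfy $e(W)\le C\min\{1,\min_h\mathcal R(h)\}$.

*Proof.* We have $e(0)\le M$. Fix an $h$ for which all $T_b$ are nonempty, and put $a=h^\beta$ and $\pi=a^p$. By (5) and Taylor's theorem, the bias of (6) is at most $Ca$.

Fix $b$. The products $Y_{i,b}$ have bounded moments of order $\delta/2$. Clipping them at $\pm\pi^{-2/\delta}$ changes each by at most $C\pi^{1-2/\delta}=Ca$ in $L^1$.

Let $k_*$ be the first lag with $\alpha(k_*)<\pi$. Let $Z_i$ be the clipped product minus its conditional mean given $\{x_j(y):j\le i-k_*\}$. By (F1), this conditional mean is within $Ca$ of the unconditional mean in $L^1$.

As in (13), $EZ_iZ_j=0$ for $|i-j|\ge k_*$. For smaller lags, $|EZ_iZ_j|\le CK_a(|i-j|)$. When $\delta>4$, this follows from (13) and (F1) with $v=\delta/2$. When $\delta\le4$, it follows from $EZ_i^2\le C\pi^{1-4/\delta}$. Summing over $i,j\in T_b$ bounds the mean absolute error of (6) by $C\mathcal R(h)$. ∎

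Under (8), $K_a(k)=0$ for $k>Ca^{-p/\theta}$. Summing the powers and using $q=q_0+\kappa p/\theta$, we obtain, for $a\le1$,
$$\sum_{0\le k<L}K_a(k)\le Ca^2\Lambda_L(a),\qquad\Lambda_L(a):=\min(a^{-q},\,L^\kappa a^{-q_0}).\tag{17}$$
In particular, $\sum_kK_a(k)\le Ca^{2-q}$.

Let $A$ be large, and let $h$ be the smallest dyadic number with $a=h^\beta\ge A(\rho_1+m^{-\beta/d})$. If $h>1$, the bound $e(W)\le C$ is enough. Otherwise, the time interval of each $D_b$ contains $N\asymp nh$ observation times, and $nh\ge a^{-q}$.

Each of these times fails to belong to $T_b$ with probability at most $2\exp(-cmh^d)$. By Markov's inequality, $|T_b|\ge N/2$ outside an event of probability at most $4\exp(-cA^{d/\beta})$. No independence across times is used here.

When this holds for all $b$, (17) gives $\mathcal R(h)\le a+C(a^{2-q}/N)^{1/2}\le Ca$. Apply Lemmas 1 and 3 and Markov's inequality conditionally on the sites. ∎

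### S.4 | Proof of Theorem 3

With $a=h^\beta$, the inequalities $a\ge\rho_1$, $a\ge\rho_2$ and $a\ge\rho_3$ are equivalent, respectively, to
$$nh\ge a^{-q},\qquad nh(mh^d)^\tau\ge\Lambda_L(a),\qquad(mh^d)^\tau\max(1,nh/L)\ge1.\tag{18}$$
Equality corresponds to equality in each case.

**Part (i).** Let $h$ be the smallest dyadic number with $a=h^\beta\ge A\rho_*$. As before, we may assume that $h\le1$.

The $N\asymp nh$ times in the interval of $D_b$ belong to $T_b$ with a common probability $w$. This probability satisfies
$$w\ge c\min(1,mh^d)^\tau,\qquad 1-w\le2e^{-cmh^d},$$
and hence $(1-w)/w\le C(mh^d)^{-\tau}$. The events $\{i\in T_b\}$ and $\{j\in T_b\}$ are independent when $|i-j|\ge L$, because the two members of a pair are taken from disjoint halves of the sites. By Chebyshev's inequality and (18),
$$P(|T_b|<Nw/2)\le\frac{8(1-w)}{w\max(1,N/L)}\le CA^{-d/\beta}.$$
Also, by (17) and (18),
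$$\frac1{(Nw)^2}\,E\sum_{i,j\in T_b}K_a(|i-j|)\le Ca^2\Big\{\frac{\Lambda_L(a)}{Nw}+\frac{a^{-q}}N\Big\}\le Ca^2.$$
When $mh^d>1$, the last step uses $\Lambda_L(a)\le a^{-q}$. Thus $\min\{1,\min_h\mathcal R(h)\}=O_p(\rho_*)$, and Lemmas 1 and 3 apply.

**Part (ii).** Let $a=\rho_*\le1$ and $h=a^{1/\beta}$. Take rescalings $\varphi,\psi,\psi'$ of fixed smooth bumps with values in $[0,1]$, equal to one at $t,s,s'$, respectively. Let $\varphi$ have support radius $h$, and let $\psi,\psi'$ have support radius $c_2h$. For $\tau=2$, a small $c_2$ makes the two spatial supports disjoint. Extend the design beyond $\{1,\dots,n\}$ by the same sampling rule; the extra observations will be discarded.

*Construction.* Choose an integer $k\le\min(L,nh)$ and a number $\pi\in[a^p,k^{-\theta}]$. Put $\eta=a\pi^{-1/p}\le1$.

If $\tau=1$, let $\Delta_i=(\eta/2)\operatorname{diag}\{\psi(s_{ij})\}$. If $\tau=2$, let $\Delta_i$ be $(\eta/2)v_iv_i^T$ with its diagonal set to zero. Here $v_i$ has entries $(\psi+\psi')(s_{ij})$ when $\ell=0$, and entries $\psi(s_{ij})$ followed by $\psi'(s_{i+\ell,j})$ when $\ell\ge1$.

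All eigenvalues of $\Delta_i$ are at least $-1/2$. A nonzero entry requires $\tau$ distinct, and hence independent, stations to fall in the spatial supports. Therefore
$$E\,\#\{\text{nonzero entries of }\Delta_i\}\le C\{m(c_2h)^d\}^\tau,\tag{19}$$
with $C$ independent of $c_2$.

Partition $I$ into intervals $B$ of length at most $k$ on which the sites at times $i$ and $i+\ell$ do not change. This can be done with at most $Cnh/k$ intervals meeting $\{i:\varphi(t_i)>0\}$. Write $\Delta_B$ for the common value of $\Delta_i$ on $B$. Given the sites, draw independently:

* fair signs $\xi_i$;
* variables $\omega_i\sim\mathrm{Bernoulli}(\varphi(t_i))$ and $\iota_B\sim\mathrm{Bernoulli}(c_3\pi)$;
* centred Gaussian vectors $Z_{B,0}$ and $Z_{B,1}$.

Under the null, all these vectors have identity covariance. Under the alternative, $Z_{B,1}$ has covariance $\mathrm{Id}+\Delta_B$. Set
$$X_i=\xi_i\,\iota_B\,\pi^{-1/\delta}Z_{B,\omega_i},\qquad i\in B,$$
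and form the errors from the $X_i$ as in Step 3 of Section S.2.

*Membership in $\mathcal P$.* The $X_i$ are uncorrelated. Their covariances are $c_3\pi^{1/p}\,\mathrm{Id}$ under the null and $c_3\pi^{1/p}\{\mathrm{Id}+\varphi(t_i)\Delta_i\}$ under the alternative.

Thus every component of $\Gamma$ is a constant plus $c_3a/2$ times a sum of at most four products of bumps. Since $a=h^\beta$, these components lie in $\mathcal H$ when $c_3$ is small, given $c_2$. The kernel $V$ is a nonnegative combination of rank-one positive semidefinite kernels, and $\sigma^2$ dominates its diagonal.

The $\delta$th moments are at most $Cc_3$. By (F5), the mixing coefficients are at most $3(\ell+1)c_3\pi$, and they vanish from lag $k+\ell$ onwards. Since $\pi\le k^{-\theta}$, both models belong to $\mathcal P$ for small $c_3$. Their targets differ by $c_3a/2$.

*The case $\rho_*=\rho_2$.* If $\kappa=0$, take $k=\pi=1$. Otherwise take $k=\min(L,\lfloor a^{-p/\theta}\rfloor)$, with $\pi=k^{-\theta}$ for $\delta>4$ and $\pi=a^p$ for $\delta\le4$. In all cases $k\le a^{-q}\le nh$, and
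$$\pi\eta^2/k=a^{q_0}k^{-\kappa}\le C/\Lambda_L(a).\tag{20}$$

Reveal the sites, the signs, the Bernoulli variables and all $Z_{B,0}$. Reveal $Z_{B,1}$ only when $\iota_B=1$ and $B$ meets $\{i:\varphi(t_i)>0\}$. The data are a function of the revealed variables.

Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, each revealed $Z_{B,1}$ contributes at most $\|\Delta_B\|_F^2/2$ to the divergence. By (19), (20) and equality in the second relation of (18),
$$\mathrm{KL}\le C\,\frac{nh}k\,\pi\eta^2(mh^d)^\tau\le C.$$

*The case $\rho_*=\rho_3$.* Take $k=\pi=1$. On $\{i:\varphi(t_i)>0\}$, the matrix $\Delta_i$ is constant on each of at most $C\max(1,nh/L)$ deterministic intervals. By (19) and equality in the third relation of (18), all these matrices vanish with probability at least $1/2$ when $c_2$ is small. On that event the two conditional laws coincide. Hence $\mathrm{TV}\le1/2$.

*The case $\rho_*=\rho_1$.* Replace each $Z_{B,\omega}$ by a scalar Gaussian variable times the vector of ones. Its variance is one, except that it is $1+\eta/2$ for $\omega=1$ under the alternative.

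The sites now play no role. We may therefore use blocks of length $k$, with $k$ and $\pi$ chosen as in the first case but without the restriction $k\le L$. Every entry of $\operatorname{Cov}(X_i)$ equals $c_3\pi^{1/p}$ under the null, and increases by $c_3a\varphi(t_i)/2$ under the alternative. The verification of membership and the separation of the targets are unchanged. Revealing the same variables as before gives
$$\mathrm{KL}\le C(nh/k)\pi\eta^2\le Cnh\,a^q=C.$$

In each case, (F4) gives the lower bound. When $\kappa=0$, all three constructions have $k=1$, so the errors are $\ell$-dependent given the sites. ∎
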